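# Sample Efficiency Forces Inner Product Relations: A Converse for the Relational Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abstractors describe their inputs by a few learned inner products between pairs of objects, and they learn relational tasks from little data. We prove a converse. Consider any family of tasks on tuples of objects, presented in $d$ dimensions through an unknown random linear encoding. If some learner attains a given error on the family from $o(d^3)$ examples, then a one-layer Abstractor with boundedly many linear heads attains that error, up to any fixed tolerance, from $O(d^2)$ examples. More generally, for $d^k\ll n\ll d^{k+1}$ the optimal error converges to the error of approximating the family by functions of boundedly many polynomials of degree $k$. Polynomial sample complexities therefore have integer exponents. We also count the heads: if $\beta d^2$ examples give error below $\epsilon$, then $16\beta$ learned heads, the identity head and boundedly many linear features give error $15\epsilon$. No smoothness or algebraic structure is assumed of the tasks.

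## 1. Introduction

The same rule can be posed in many domains. "The first item outranks the second" may be applied to cards, to faces, or to random vectors. Even a learner who knows the rule must discover how the relevant attributes are expressed in the domain at hand. The number of examples this takes measures how well the rule transfers.

The relational bottleneck is a proposal for making such learning efficient (Kerg et al., 2022; Webb et al., 2021). In the Abstractor of Altabaa et al. (2023), each head computes a relation $\langle W_1z_i,W_2z_j\rangle$ between objects, and later processing acts on these numbers. The existing theory describes what such models can approximate (Altabaa and Lafferty, 2024; Altabaa et al., 2023), and when Transformers can learn rules about abstract symbols (Boix-Adserà et al., 2024). It does not say what the bottleneck gives up. Some other architecture might learn equally quickly on tasks that have nothing to do with inner products.

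In this paper we rule this out for tasks that must be learned across linear changes of representation. For every family of tasks, the optimal learning curve is a staircase, with steps only at $n\asymp d,d^2,d^3,\dots$. The $k$th plateau is the error of the best description by boundedly many polynomials of degree $k$. At $k=2$ these descriptions are multi-head relation modules followed by a readout. Thus inner product relations can be derived from sample efficiency, and the number of heads needed is controlled by the coefficient of $d^2$ in the sample size.

The closest earlier result is the staircase of Ghorbani et al. (2021), who show that rotation-invariant kernel methods in this range fit a single polynomial of degree $k$. Our theorem concerns all learners, and the answer is a nonlinear class. Targets in this class have been adopted as models of feature learning (Latourelle-Vigeant and Misiakiewicz, 2026; Wang et al., 2024), whereas here the form of the target is the conclusion. Optimal errors have been studied for particular random networks (Cui et al., 2023; Maillard et al., 2024). Symmetry gives lower bounds of order $d$ and $d^2$ for particular targets (Li et al., 2021; Ng, 2004), and a characterization of weak learning by noisy gradient descent (Abbe and Boix-Adserà, 2022). Polynomials also emerge from linear symmetry in the theory of rotatable arrays (Kallenberg, 1995) and of tensors of bounded strength (Bik et al., 2019), where the objects are multilinear or algebraic from the start.

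Our main argument is a Gaussian form of the reconstruction argument of Nisan and Wigderson (1994), with nearly orthogonal inputs in place of nearly disjoint sets. We combine it with the pigeonholing over scales familiar from regularity lemmas (Lovász and Szegedy, 2007). The count of heads uses a quadratic case of the decomposition idea of De and Servedio (2014), and the comparison of two posterior samples that is standard in statistical physics.

## 2. The Re-encoding Framework

### 2.1. Tasks and encodings

Fix the number $m$ of objects. A *task* consists of a latent dimension $D$, a measurable rule $f:\mathbb R^{D\times m}\to[0,1]$, and a distribution $\nu$ on positive definite $m\times m$ matrices. A *family* $\mathcal F$ is any set of tasks. The interesting families have unbounded $D$.

In dimension $d\ge 2m$, the observed objects are the columns of
$$Z=Q\,\Gamma^{1/2}\in\mathbb R^{d\times m},$$
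where $Q$ is a uniformly random matrix with orthonormal columns and $\Gamma\sim\nu$ is independent of $Q$. Thus $\Gamma=Z^\top Z$, and $Z$ determines $Q$. Every rotation-invariant distribution of linearly independent objects has this form. The distribution $\nu$ belongs to the task and does not change with $d$.

An *encoding* $\Phi\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1)$ entries is drawn once. This is a rectangular version of the random transformation in Section 4.4 of Altabaa et al. (2023). The learner receives $n$ independent inputs $Z$, each with a label $y\in\{0,1\}$ of conditional mean $f(\Phi Z)$. It knows the task but not $\Phi$. Define
$$\rho_f(d,n)=\inf_{\widehat h}\ \mathbb E\big(\widehat h(Z)-f(\Phi Z)\big)^2,\qquad \rho(d,n)=\sup_{f\in\mathcal F}\rho_f(d,n),$$
where the infimum is over all learners and $Z$ is a fresh input. Lower bounds on $\rho$ therefore apply to every architecture and training procedure. Let $n_\epsilon(d)$ be the least $n$ with $\rho(d,n)\le\epsilon$.

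The matrix $G=\Phi Q$ is a standard Gaussian $D\times m$ matrix independent of $\Gamma$. We write
$$F(G,\Gamma)=f(G\Gamma^{1/2}),\qquad H_\Phi(Z)=H(\Phi Q,\Gamma)$$
for any function $H$ of $(G,\Gamma)$. The learner's target is $F_\Phi$. Norms and inner products of functions are those of $L^2$ for the distribution of their arguments, so that $\mathbb E\|H_\Phi\|^2=\|H\|^2$.

### 2.2. Polynomial heads and multi-head relations

Let $\mathcal A_k(r)$ be the class of functions
$$H(G,\Gamma)=g\big(\Gamma,p(G)\big). \tag{2.1}$$
Here $p:\mathbb R^{D\times m}\to\mathbb R^r$ is a polynomial map of degree at most $k$ with $\|p\|^2\le r$. The *readout* $g$ is measurable, takes values in $[0,1]$, and is 1-Lipschitz in its second argument. These classes increase with $r$. Put
$$\alpha_k=\lim_{r\to\infty}\ \sup_{f\in\mathcal F}\ \inf_{H\in\mathcal A_k(r)}\|F-H\|^2 . \tag{2.2}$$
The same $r$ must serve all tasks, whatever their latent dimension.

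For $k=2$, the predictor $H_\Phi$ is a one-layer Abstractor. Indeed, each coordinate of $p$ is an affine combination of the entries of at most $m^2$ matrices $G^\top MG$ and $m$ vectors $G^\top b$. Moreover,
$$G^\top MG=\Gamma^{-1/2}\,\big[\langle \Phi z_i,M\Phi z_j\rangle\big]_{ij}\,\Gamma^{-1/2},\qquad G^\top b=\Gamma^{-1/2}\big[\langle\Phi^\top b,z_i\rangle\big]_i .$$
So $H_\Phi$ depends only on the identity head $\langle z_i,z_j\rangle$, boundedly many learned heads $\langle W_1z_i,W_2z_j\rangle$, and boundedly many linear features. The linear features form a narrow sensory connection. They become rank-one heads if a constant coordinate is appended to each object. Symbolic message-passing with one-hot symbols delivers all these numbers to the readout (Altabaa et al., 2023, Section 3.2).

### 2.3. Learning the heads

The readout in (2.1) does not depend on $\Phi$ or on $d$. In a new domain, only the heads need to be learned. Algorithm 1 does this by least squares.

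> **Algorithm 1: Learning heads under a fixed readout**
>
> **Input:** examples $(Z_t,y_t)_{t\le n}$ and a readout $g$. **Hyperparameters:** $k,r,\eta$.
>
> 1. Take the space of $\mathbb R^r$-valued polynomials of degree at most $k$ in $Q$, with the $L^2$ norm. Let $\mathcal P$ be a smallest $\eta$-net of its ball of radius $\sqrt{r/\eta}$.
> 2. Choose $\pi\in\mathcal P$ minimizing $\sum_t\big(y_t-g(\Gamma_t,\pi(Q_t))\big)^2$.
>
> **Output:** $Z\mapsto g(\Gamma,\pi(Q))$.

## 3. Function classes

We first state the characterization of what can be learned at each polynomial sample size. We then show how to extract heads from an arbitrary learner, and finally count the heads.

### 3.1. Function class of sample-efficient learners

**Theorem 3.1** (The optimal learning curve is a staircase)**.** *Let $\mathcal F$ be any family of tasks and let $k\ge0$ be an integer.*

*(a) Along any sequence with $d\to\infty$ and $n/d^{k+1}\to0$, we have $\liminf\rho(d,n)\ge\alpha_k$.*

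*(b) For every $\epsilon>\alpha_k$ there is a constant $C$ such that $\rho(d,n)\le\epsilon$ whenever $n\ge Cd^k$. Algorithm 1 attains this bound.*

*In particular, $\rho(d,n)\to\alpha_k$ when $n/d^k\to\infty$ and $n/d^{k+1}\to0$.*

The following is immediate from the two parts.

**Corollary 3.1** (Integer exponents and the relational bottleneck)**.** *If $\alpha_k<\epsilon<\alpha_{k-1}$, then $n_\epsilon(d)=\Theta(d^k)$. If $\epsilon<\inf_k\alpha_k$, then $n_\epsilon(d)$ grows faster than every polynomial. Moreover, the following are equivalent:*

1. *$n_\epsilon(d)=o(d^3)$ for every $\epsilon>0$.*
2. *$n_\epsilon(d)=O(d^2)$ for every $\epsilon>0$.*
3. *$\alpha_2=0$. That is, for each accuracy, Abstractors in a single class $\mathcal A_2(r)$ approximate all the tasks.*

*Proof of Theorem 3.1(b).* Choose $r$ and $\epsilon_0<\epsilon$ so that every task has some $H=g(\Gamma,p(G))\in\mathcal A_k(r)$ with $\|F-H\|^2\le\epsilon_0$. Run Algorithm 1 with this readout.

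The map $Q\mapsto p(\Phi Q)$ has degree at most $k$ and expected squared norm at most $r$. With probability at least $1-\eta$ it is therefore within $\eta$ of $\mathcal P$. The best candidate thus has expected squared error at most $\epsilon_0+3\eta$. By Hoeffding's maximal inequality, least squares adds at most $\sqrt{2\log(2|\mathcal P|)/n}$ in expectation. A volume bound gives
$$\log|\mathcal P|\le r(dm+1)^k\log\big(1+2r^{1/2}\eta^{-3/2}\big).$$
Take $\eta$ small and then $C$ large. □

### 3.2. Extracting heads from a learner

The idea for part (a) is that a training input has overlap of order $d^{-1/2}$ with the test input. The terms of degree above $k$ in the test objects then contribute about $d^{-(k+1)/2}$ to each training response. If the responses are noisy and number far fewer than $d^{k+1}$, those terms can be deleted without the learner noticing. The truncated responses become the heads, and the learner becomes the readout. The work lies in making this valid for rules with no smoothness and labels with no noise.

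We use two standard facts about Hermite expansions (Janson, 1997).

**(G1)** If $\psi=\sum_i\psi_i$ is decomposed by Hermite degree, then $\mathbb E|\nabla^j\psi|^2=\sum_i i(i-1)\cdots(i-j+1)\|\psi_i\|^2$.

**(G2)** Let $Y,Y'$ be jointly Gaussian standard vectors whose cross-covariance has singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $c_\gamma,c'_\gamma$ be the orthonormal Hermite coefficients of $\psi,\psi'$ in the left and right singular bases. Then $\mathbb E\,\psi(Y)\psi'(Y')=\sum_\gamma\sigma^\gamma c_\gamma c'_\gamma$, where $\sigma^\gamma=\prod_i\sigma_i^{\gamma_i}$.

Let $Q,Q'$ be independent. Each entry of $Q^\top Q'$ is distributed as a coordinate of a uniform unit vector, and $\|Q^\top Q'\|_{\rm op}<1$ almost surely because $d\ge2m$. Hence, for a constant $c=c(m,k)$,
$$\mathbb E\|Q^\top Q'\|_{\rm op}^{2(k+1)}\le c\,d^{-(k+1)},\qquad \kappa(d,J):=\mathbb E\|Q^\top Q'\|_{\rm op}^{J}\to0\ \text{ as }J\to\infty. \tag{3.1}$$

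**Lemma 3.1** (A learner gives a short list)**.** *For each task, $d$ and $n$, there is a set $\mathcal H$ of at most $2^n$ functions of $Z$ with values in $[0,1]$, not depending on $\Phi$, such that*
$$\mathbb E\min_{h\in\mathcal H}\|h-F_\Phi\|^2\le\rho_f(d,n).$$

*Proof.* The posterior mean attains $\rho_f(d,n)$. The training inputs are independent of $\Phi$. Fix a value of them at which the conditional risk is at most its average, and list the predictors obtained from the possible label strings. □

Given integers $J<J'$, split $F=F^{\rm lo}+F^{\rm mid}+F^{\rm hi}$ according to Hermite degree in $G$, using the ranges $[0,J]$, $(J,J']$ and $(J',\infty)$. For each fixed $\Gamma$, each part has norm at most one.

> **Algorithm 2: Extracting heads and a readout**
>
> **Input:** the list $\mathcal H$ and the function $F^{\rm lo}$. **Hyperparameters:** $k,N$.
>
> 1. Draw $Q_0$, inputs $Z_1,\dots,Z_N$ and $\Phi$ independently. Set $\Psi=\Phi(I-Q_0Q_0^\top)$.
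> 2. For $t\le N$, set $v_t(G)=F^{\rm lo}(G\,Q_0^\top Q_t+\Psi Q_t,\ \Gamma_t)$. Let $p_t$ be the part of $v_t$ of Hermite degree at most $k$.
> 3. For $w\in\mathbb R^N$, let $h_w\in\mathcal H$ maximize $\frac2N\sum_t w_th(Z_t)-\|h\|^2$, breaking ties in a fixed order.
> 4. Set $g(\Gamma,v)=\mathbb E_\xi\,h_{v+\xi}(Q_0\Gamma^{1/2})$, where $\xi\sim\mathcal N(0,I_N)$.
>
> **Output:** $H(G,\Gamma)=g(\Gamma,p(G))$, with $p=(p_1,\dots,p_N)$.

The readout takes values in $[0,1]$ and is smooth in $v$. It is 1-Lipschitz in $v$, since the total variation distance between $\mathcal N(v,I)$ and $\mathcal N(v',I)$ is at most $|v-v'|$.

**Lemma 3.2** (Extraction at one scale)**.** *Suppose that each of the five numbers*
$$\frac{n+1}{N},\qquad \frac{cNJ^{k+1}}{d^{k+1}},\qquad 2^n\kappa(d,J'),\qquad \frac{kN}{J'},\qquad \|F^{\rm mid}\|^2 \tag{3.2}$$
*is at most $\eta^2$. Then the output of Algorithm 2 satisfies*
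$$\mathbb E\|p\|^2\le N,\qquad \mathbb E\|F-H\|^2\le\rho_f(d,n)+28\eta .$$

*Proof.* Write $\Lambda(h,u)=2\langle h,u\rangle-\|h\|^2=\|u\|^2-\|u-h\|^2$, and put $a=\|F\|^2-\rho_f(d,n)$. Lemma 3.1 says that $\mathbb E\max_h\Lambda(h,F_\Phi)\ge a$.

*Step 1: passing to the low degrees.* For fixed $Q,Q'$, the matrices $\Phi Q$ and $\Phi Q'$ have cross-covariance $I_D\otimes Q^\top Q'$. By (G2), each $h\in\mathcal H$ satisfies
$$\mathbb E\langle h,F^{\rm hi}_\Phi\rangle^2=\mathbb E_{Z,Z'}\Big[h(Z)h(Z')\,\mathbb E_\Phi F^{\rm hi}(\Phi Q,\Gamma)F^{\rm hi}(\Phi Q',\Gamma')\Big]\le\kappa(d,J').$$
Summing over the list gives $\mathbb E\max_h|\langle h,F_\Phi^{\rm hi}\rangle|\le\eta$. Also $\mathbb E\max_h|\langle h,F_\Phi^{\rm mid}\rangle|\le\|F^{\rm mid}\|\le\eta$. Therefore
$$\mathbb E\max_h\Lambda(h,F^{\rm lo}_\Phi)\ge a-4\eta .$$

*Step 2: selecting from noisy responses.* Let $w_t=F_\Phi^{\rm lo}(Z_t)+\xi_t$, so that $\mathbb Ew_t^2\le2$. Given $\Phi$, the pairs $(Z_t,w_t)$ are independent and identically distributed. Symmetrization and the maximal inequality for Rademacher sums give
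$$\mathbb E\max_h\Big|\frac1N\sum_tw_th(Z_t)-\langle h,F^{\rm lo}_\Phi\rangle\Big|\le\frac{2\sqrt{2\log(2|\mathcal H|)}}{N}\,\mathbb E|w|\le4\sqrt{\frac{n+1}N}\le4\eta .$$
The selection loses at most four times this deviation. Hence
$$\mathbb E\,\Lambda(h_w,F_\Phi^{\rm lo})\ge a-20\eta. \tag{3.3}$$

*Step 3: separating the test objects.* Evaluate (3.3) at the fresh input $Q_0\Gamma^{1/2}$, and put $G=\Phi Q_0$. The output of the algorithm depends only on $\omega=(Q_0,Z_1,\dots,Z_N,\Psi)$. Given $Q_0$, the matrices $G$ and $\Psi$ are independent and $G$ is standard Gaussian. So $(G,\Gamma)$ is independent of $\omega$.

Since $\Phi Q_t=GQ_0^\top Q_t+\Psi Q_t$, we have $w=v(G)+\xi$. Averaging over $\xi$ and applying Jensen's inequality turns (3.3) into
$$\mathbb E_\omega\,\Lambda\big(g(\Gamma,v(G)),F^{\rm lo}\big)\ge a-20\eta. \tag{3.4}$$
Also $\mathbb E\|p\|^2\le\mathbb E\|v\|^2\le N$.

*Step 4: truncating the responses.* Apply (G1) to $v_t$, then the chain rule, then (G1) to $F^{\rm lo}$. As $\Phi Q_t$ is standard Gaussian given $Q_0$ and $Z_t$, we obtain
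$$\mathbb E\|v_t-p_t\|^2\le\mathbb E|\nabla^{k+1}v_t|^2\le J^{k+1}\,\mathbb E\|Q_0^\top Q_t\|_{\rm op}^{2(k+1)}\le\frac{cJ^{k+1}}{d^{k+1}} .$$
Thus $\mathbb E\|v-p\|^2\le\eta^2$. The readout is 1-Lipschitz, and $\Lambda(\cdot,F^{\rm lo})$ is 4-Lipschitz on the unit ball. So (3.4) gives $\mathbb E\,\Lambda(H,F^{\rm lo})\ge a-24\eta$.

*Step 5: restoring the high degrees.* By (G1), for each $\omega$ we have $\mathbb E|\nabla_GH|^2\le\mathbb E|\nabla p|^2\le k\|p\|^2$. By (G1) again, the part of $H$ of degree above $J'$ has squared norm at most $k\|p\|^2/J'$. Hence $\mathbb E|\langle H,F^{\rm hi}\rangle|\le\eta$. Since also $|\langle H,F^{\rm mid}\rangle|\le\eta$, we get $\mathbb E\,\Lambda(H,F)\ge a-28\eta$. This is the claimed bound. □

Only the last condition in (3.2) involves the task. We meet it by letting each task choose among finitely many dimensions.

*Proof of Theorem 3.1(a).* Fix $\eta\in(0,1)$. Passing to a subsequence, it suffices to show that if $\rho(d,n)\le\rho_*\le1$ along the whole sequence, then $\alpha_k\le\rho_*+29\eta$.

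Set $J_0=1$. For $l=1,\dots,\lceil\eta^{-2}\rceil$, make the following choices in order.

- Choose $(d_l,n_l)$ from the sequence so that $N_l=\lceil(n_l+1)/\eta^2\rceil$ satisfies $cN_lJ_{l-1}^{k+1}\le\eta^2d_l^{k+1}$.
- Using (3.1), choose $J_l>J_{l-1}$ so that $2^{n_l}\kappa(d_l,J_l)\le\eta^2$ and $kN_l\le\eta^2J_l$.

These choices do not depend on the task.

Now take any task. The degree ranges $(J_{l-1},J_l]$ are disjoint and $\|F\|\le1$, so one of them carries squared norm at most $\eta^2$. Apply Lemma 3.2 at that scale. Some outcome of Algorithm 2 satisfies
$$\|F-H\|^2+\eta\|p\|^2/N_l\le\rho_*+29\eta\le30 .$$
After padding $p$ with zeros, $H$ belongs to $\mathcal A_k(r)$ for $r=\max_l\lceil30N_l/\eta\rceil$. This $r$ is the same for all tasks. □

*Remark 3.1.* The proof uses the learner only through a list of $2^n$ predictors. Part (a) therefore also holds for learners that have unlimited unlabeled data and choose their $n$ queries adaptively.

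*Remark 3.2.* Suppose the part of $F$ above degree $J$ has norm at most $\eta$. Then one dimension suffices. Whenever $n+1\le\eta^4d^{k+1}/(2cJ^{k+1})$, Lemma 3.2 with $J'$ large gives an approximation with $r=O((n+1)/\eta^3)$.

### 3.3. The number of heads

Theorem 3.1 bounds the number of heads by a constant that may be very large. We now show that nearly all of them can be replaced by linear features or discarded. The number that remain is proportional to $n/d^2$, as a count of parameters would suggest.

**Theorem 3.2** (Heads per example)**.** *Suppose that $\limsup_{d\to\infty}\rho(d,\lfloor\beta d^2\rfloor)<\epsilon$. Then there is a constant $q_{\max}$ with the following property. For every task there are $s\le16\beta$ matrices $M_1,\dots,M_s$, a subspace $V\subseteq\mathbb R^D$ of dimension at most $q_{\max}$, and a measurable function $g$ such that*
$$\big\|F-g\big(\Gamma,\ P_VG,\ G^\top M_1G,\dots,G^\top M_sG\big)\big\|^2\le15\epsilon .$$

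Here $P_V$ is the orthogonal projection onto $V$. We need two further Gaussian facts.

**(G3)** Consider random vectors of fixed length whose coordinates have the form $\langle b,U\rangle+\langle U,AU\rangle-\operatorname{tr}A$, with $U$ standard Gaussian and $A$ symmetric. If the variances stay bounded and $\|A\|_{\rm op}\to0$, their laws approach the centered Gaussian laws with the same covariances, in the bounded Lipschitz metric. To see this, diagonalize any linear combination. Its log characteristic function at fixed $t$ is $-t^2(|b|^2+2\|A\|_F^2)/2+O(\|A\|_{\rm op})$.

**(G4)** A distribution at relative entropy $x$ from $\mathcal N(0,\sigma^2I)$ can be coupled to it with mean squared distance at most $2\sigma^2x$ (Talagrand, 1996).

Given signs $\chi_1,\dots,\chi_K\in\{\pm1\}$, a *Wigner tuple of size $j$* is $\big((U_b+\chi_bU_b^\top)/\sqrt2\big)_{b\le K}$, where the $U_b$ are independent standard Gaussian $j\times j$ matrices. In the Frobenius inner product, it has covariance $2I$ on the space of tuples with these symmetries.

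Let $E_1,\dots,E_K$ be Frobenius-orthonormal $D\times D$ matrices with $E_b^\top=\chi_bE_b$. For a matrix $X$ with $D$ rows, put
$$T(X)=\big(X^\top E_bX-(\operatorname{tr}E_b)I\big)_{b\le K}.$$
If $X$ is standard Gaussian, $T(X)$ has the covariance of a Wigner tuple. By (G3), it approaches one in law as $\max_b\|E_b\|_{\rm op}\to0$, for fixed $K$ and a fixed number of columns. Note also that $T(\Phi Q)=Q^\top T(\Phi)Q$, componentwise.

**Lemma 3.3** (Regular form of quadratic heads)**.** *Given $r$, $\eta>0$ and a positive function $\tau$ on the nonnegative integers, there is a constant $q_{\max}$ with the following property. Every map $p:\mathbb R^{D\times m}\to\mathbb R^r$ of degree at most two with $\|p\|^2\le r$ is within $3\eta$ in $L^2$ of a map*
$$u(P_VG)+L(T(G)).$$
*Here $q=\dim V\le q_{\max}$, the map $u$ is quadratic with $\|u\|^2\le r$, and $L$ is linear with norm at most $\sqrt r$. The matrices defining $T$ number $K\le2rm^2$, vanish on $V$, and satisfy $\|E_b\|_{\rm op}\le\tau(q)$.*

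*Proof.* Write $G_i$ for the columns of $G$, and
$$p_a(G)=c_a+\langle B_a,G\rangle+\sum_{i,j}\big(G_i^\top M_{aij}G_j-\delta_{ij}\operatorname{tr}M_{aij}\big),\qquad M_{aji}=M_{aij}^\top .$$
The $rm^2$ blocks $M$ satisfy $\sum_M\|M\|_F^2\le r/2$. Changing them by total squared Frobenius norm $x$ changes $p$ by at most $\sqrt{2x}$ in $L^2$.

Let $V_0$ be spanned by the columns of the $B_a$. Given $V_l$, put $\tau_l=\eta\,\tau(\dim V_l)/(rm^2)$. Let $V_{l+1}$ be spanned by $V_l$, the spaces $MV_l$, and all singular vectors of the blocks with singular value above $\tau_l$. The dimension of $V_l$ is bounded in terms of $l,r,m,\eta$ and $\tau$.

Let $P_l$ be the projection onto $V_l$. The sum $\sum_M\|P_lMP_l\|_F^2$ increases with $l$ and is at most $r/2$. So for some $l\le2\lceil r/\eta^2\rceil$, it grows by at most $\eta^2/2$ between $l$ and $l+2$. Put $V=V_l$, and replace each block by
$$P_lMP_l+\widetilde M,\qquad \widetilde M=(I-P_{l+1})M(I-P_{l+1}).$$
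Both $M$ and $M^\top$ map $V_{l+1}$ into $V_{l+2}$. In a basis adapted to these subspaces, the deleted nonzero entries therefore lie in the $V_{l+2}$ block and outside the $V_l$ block. So $p$ changes by at most $\eta$. The constant terms, the linear terms and the blocks $P_lMP_l$ give $u=\mathbb E[p\mid P_VG]$. The remaining blocks satisfy $\|\widetilde M\|_{\rm op}\le\tau_l$.

Arrange the symmetric parts of the $\widetilde M$ as the rows of a matrix. Project these rows onto the right singular vectors with singular value above $\eta/\sqrt{rm^2}$. This changes them by total squared norm at most $\eta^2$. Each retained vector is a combination of the rows with coefficients of $\ell^1$ norm at most $rm^2/\eta$. As a $D\times D$ matrix it thus has operator norm at most $\tau(q)$.

Do the same for the antisymmetric parts, and take the retained vectors as the $E_b$. These projections change $p$ by at most $2\eta$. The squares of the coefficients of $L$ sum to at most $r/2$. □

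For a readout $g$ and maps $u,L$ as above, define
$$\varphi(\Gamma,\ell,Y)=g\big(\Gamma,u(\ell)+L(Y)\big),\qquad \ell\in\mathbb R^{q\times m}.$$
These functions are $\sqrt r$-Lipschitz in $Y$. For fixed $r$ and $q$, they are equicontinuous in $(\ell,Y)$ on bounded sets.

Take $\Gamma\sim\nu$, a standard Gaussian $\ell$, and a Wigner tuple $Y$ of size $m$, all independent. Call a subspace $W\subseteq\mathbb R^K$ *split* if it is spanned by vectors each supported on indices of a single sign. For such $W$, let
$$\varphi_W=\mathbb E\Big[\varphi\ \Big|\ \Gamma,\ \ell,\ \big(\textstyle\sum_bw_bY_b\big)_{w\in W}\Big].$$
This averages over an independent orthogonal component of $Y$, so it is also $\sqrt r$-Lipschitz in $Y$. Put $s=\lfloor16\beta\rfloor$, and let $\Delta$ be the infimum of $\mathbb E(\varphi-\varphi_W)^2$ over split $W$ of dimension at most $s$.

**Lemma 3.4** (A short list determines few heads)**.** *Given $r,q,\beta,\eta$, there is $d_0$ such that the following holds for all $d\ge d_0$, all $\nu$, and all $\varphi$ as above. Let $B$ be a standard Gaussian $q\times d$ matrix, let $T$ be an independent Wigner tuple of size $d$, and put*
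$$\psi_{B,T}(Z)=\varphi(\Gamma,BQ,Q^\top TQ).$$
*Then every list $\mathcal H$ of at most $2^{\beta d^2}$ functions satisfies*
$$\Delta\le2\,\mathbb E\min_{h\in\mathcal H}\|h-\psi_{B,T}\|^2+\eta .$$

*Proof.* We may assume $s<K$, since otherwise $\Delta=0$. Let $S$ be the index of a nearest member of the list. Let $T'$ be a conditionally independent copy of $T$ given $(S,B)$. Then $(B,T')$ has the same law as $(B,T)$. Since the conditional mean minimizes squared error,
$$\mathbb E\|\psi_{B,T}-\psi_{B,T'}\|^2\le2\,\mathbb E\min_h\|h-\psi_{B,T}\|^2. \tag{3.5}$$
We bound the left side from below using the overlap matrix $O_{ab}=\langle T_a,T'_b\rangle/d^2$. Its entries vanish when $\chi_a\ne\chi_b$.

*The overlap has few large singular values.* The mutual information satisfies
$$I(T;T')\le I(T;S,B)=I(T;S\mid B)\le\beta d^2.$$
Apply (G4) conditionally on $T'$. This gives a Wigner tuple $T''$ independent of $T'$ with $\mathbb E\|T-T''\|_F^2\le4\beta d^2$. The overlap of $T''$ with $T'$ has expected Frobenius norm $O(K/d)$. Viewed as a $K\times d^2$ matrix, $T'$ has mean squared operator norm $(1+o(1))d^2$. By Cauchy–Schwarz, $\mathbb E\|O\|_F\le2\sqrt\beta+o(1)$. Consequently
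$$\mathbb E\,\sigma_{s+1}(O)\le\frac{\mathbb E\|O\|_F}{\sqrt{s+1}}\le\frac12+o(1). \tag{3.6}$$

*On a fresh input, the two sets of heads are jointly Gaussian.* As $d\to\infty$, we have in probability
$$\frac{BB^\top}{d}\to I,\qquad\frac{\langle T_a,T_b\rangle}{d^2}\to\delta_{ab},\qquad\frac{\|T_a\|_{\rm op}}d\to0,\qquad\frac{\operatorname{tr}T_a}d\to0, \tag{3.7}$$
and likewise for $T'$. Consider any deterministic sequence $(B,T,T')$ with these limits, along which $O\to O_*$. Then $\|O_*\|_{\rm op}\le1$.

Write $Q=U(U^\top U)^{-1/2}$ with $U$ a standard Gaussian $d\times m$ matrix, and note that $U^\top U/d\to I$. By (G3),
$$(BQ,\ Q^\top TQ,\ Q^\top T'Q)\ \longrightarrow\ (\ell,Y,Y')$$
in law. The limit is jointly Gaussian, $\ell$ is standard and independent of $(Y,Y')$, and $Y,Y'$ are Wigner tuples with cross-correlation $O_*\otimes I$.

The singular vectors of $O_*$ can be chosen to be supported on single signs. Apply (G2) conditionally on $(\Gamma,\ell)$, and use $c_\gamma c'_\gamma\le(c_\gamma^2+c_\gamma'^2)/2$. A Hermite term involving a direction beyond the first $s$ singular vectors has $\sigma^\gamma\le\sigma_{s+1}(O_*)$. In either singular basis, such terms carry expected squared norm at least $\Delta$. Therefore
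$$\mathbb E\big(\varphi(\Gamma,\ell,Y)-\varphi(\Gamma,\ell,Y')\big)^2\ge2\big(1-\sigma_{s+1}(O_*)\big)\Delta .$$

The functions $\varphi$ are bounded and equicontinuous on bounded sets, so the convergence of these expectations is uniform in $\varphi$ and $\nu$. Every sequence satisfying (3.7) has a subsequence along which $O$ converges. It follows that, on an event of probability $1-o(1)$,
$$\|\psi_{B,T}-\psi_{B,T'}\|^2\ge2\big(1-\sigma_{s+1}(O)\big)\Delta-o(1),$$
with error terms uniform in $\varphi,\nu$ and $\mathcal H$. Taking expectations and using (3.6), the left side of (3.5) is at least $\Delta-o(1)$. □

*Proof of Theorem 3.2.* Choose $\epsilon_0<\epsilon$ strictly above the limit superior. By Theorem 3.1(a), $\alpha_2<\epsilon_0$. So there is $r$ such that every task is within $\sqrt{\epsilon_0}$ of a member of $\mathcal A_2(r)$.

Fix $\eta>0$. For each $q$, choose $d(q)$ large enough for Lemma 3.4 and for $\rho(d(q),\lfloor\beta d(q)^2\rfloor)\le\epsilon_0$. Next use (G3) to choose $\tau(q)$ with the following property. Suppose $K\le2rm^2$, $\max_b\|E_b\|_{\rm op}\le\tau(q)$, and $X$ is standard Gaussian with $m$ or $d(q)$ columns. Then replacing $T(X)$ by a Wigner tuple changes the expectation of any $4\sqrt r$-Lipschitz function into $[0,1]$ by at most $\eta$.

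Given a task, apply Lemma 3.3 to its approximant with this $\tau$. We obtain $H=\varphi(\Gamma,P_VG,T(G))$ with $\|F-H\|\le\sqrt{\epsilon_0}+3\eta$. Take the list from Lemma 3.1 in dimension $d(q)$, where $q=\dim V$. By the triangle inequality,
$$\mathbb E\min_h\|h-H_\Phi\|^2\le(2\sqrt{\epsilon_0}+3\eta)^2 .$$

We have $H_\Phi=\psi_{B,T(\Phi)}$, where $B$ is $P_V\Phi$ in an orthonormal basis of $V$. The matrix $B$ is independent of $T(\Phi)$, because the $E_b$ vanish on $V$. The minimum above is $2\sqrt r$-Lipschitz in $T(\Phi)$. Replace $T(\Phi)$ by a Wigner tuple and apply Lemma 3.4 to get
$$\Delta\le2(2\sqrt{\epsilon_0}+3\eta)^2+3\eta .$$

Choose $W$ within $\eta$ of the infimum defining $\Delta$, and put $H'=\varphi_W(\Gamma,P_VG,T(G))$. The function $(\varphi-\varphi_W)^2$ is $4\sqrt r$-Lipschitz in its last argument, so $\|H-H'\|^2\le\Delta+2\eta$. The function $H'$ has the required form, with one matrix $\sum_bw_bE_b$ for each vector $w$ in a basis of $W$. As $\eta\to0$, the resulting bound on $\|F-H'\|^2$ tends to $(1+\sqrt8)^2\epsilon_0<15\epsilon$. □

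## 4. Examples

In both examples $\nu$ is the point mass at $I$, so the latent objects are independent standard Gaussian vectors.

### 4.1. Warm up: Every exponent occurs

Let $P$ be a polynomial on $\mathbb R^m$ of pure Hermite degree $k\ge1$ and norm one. Add its values over the latent attributes and take a threshold:
$$\pi_D(G)=D^{-1/2}\sum_{a=1}^DP(G_{a1},\dots,G_{am}),\qquad f_D=\mathbf 1\{\pi_D>0\}.$$

**Lemma 4.1.** *The family $\{f_D\}_{D\ge1}$ has $\alpha_k=0$ and $\alpha_{k-1}=1/4$.*

*Proof.* Every polynomial $\pi$ of degree at most $k$ and Gaussian norm one satisfies $\mathbb P(|\pi|\le t)\le Ck\,t^{1/k}$ (Carbery and Wright, 2001). Replacing the threshold by a steep ramp gives $\alpha_k=0$.

The constant $1/2$ shows that $\alpha_{k-1}\le1/4$. For the reverse inequality, let $p_D$ be maps into $\mathbb R^r$ of degree below $k$ and bounded norm. By the law of large numbers, $|\nabla\pi_D|^2\to k$ in $L^1$. By the product formula for Wiener integrals, $\langle\nabla\pi_D,\nabla p_D\rangle$ is built from contractions of orders $1,\dots,k-1$ of their coefficient tensors. The corresponding flattenings of the tensor of $\pi_D$ have operator norm $O(D^{-1/2})$. Hence $\langle\nabla\pi_D,\nabla p_D\rangle\to0$ in $L^2$.

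Gaussian integration by parts gives $\mathbb E[\pi_D\psi]=k^{-1}\mathbb E\langle\nabla\pi_D,\nabla\psi\rangle$. So $\zeta(t,\theta)=\mathbb E\,e^{it\pi_D+i\langle\theta,p_D\rangle}$ satisfies $\partial_t\zeta=-t\zeta+o(1)$ locally uniformly. In every subsequential limit in law, $\pi_D$ therefore becomes a standard normal variable independent of the limit of $p_D$. Any 1-Lipschitz readout of $p_D$ thus has squared error at least $1/4-o(1)$. □

By Corollary 3.1, these tasks need $\Theta(d^k)$ examples at every error level $0<\epsilon<1/4$. The order comparison $P\propto x_1-x_2$ costs $d$, and the similarity judgment $P=x_1x_2$ costs $d^2$. The three-way comparison $P=x_1x_2x_3$ costs $d^3$.

The choice $P=(x_1^2-1)(x_2^2-1)/2$ gives a symmetric inner product of nonlinearly encoded objects, of the kind studied in Theorem 3.1 of Altabaa et al. (2023). It costs $d^4$ for every learner. So expressing a relation as an inner product of nonlinear features does not make it learnable at the quadratic rate.

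### 4.2. Hypothesis classes of subcubic VC dimension

The theorems also have a consequence that does not mention random encodings. For each $d$, let $\mathcal C_d$ be a class of measurable binary classifiers on $\mathbb R^{d\times m}$. Suppose the classes are closed under linear maps of the objects: if $f\in\mathcal C_D$ and $\Phi\in\mathbb R^{D\times d}$, then $Z\mapsto f(\Phi Z)$ belongs to $\mathcal C_d$.

**Corollary 4.1.** *If $\operatorname{VC}(\mathcal C_d)=o(d^3)$, then for each $\epsilon>0$ there is $r$ such that every classifier in every $\mathcal C_D$ agrees with a thresholded member of $\mathcal A_2(r)$ with probability at least $1-\epsilon$ on standard Gaussian objects.*

*If $\operatorname{VC}(\mathcal C_d)\le\lambda d^2$ for all large $d$, then the same accuracy is attained by a function of $O(\lambda/\epsilon)$ inner product heads and boundedly many linear features.*

*Proof.* A class of VC dimension $v$ admits a predictor with expected error at most $2v/(n+1)$ under every input distribution (Haussler et al., 1994). Hence $\rho(d,n)\le2\operatorname{VC}(\mathcal C_d)/(n+1)$ for the family $\bigcup_D\mathcal C_D$.

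For the first claim, take $\operatorname{VC}(\mathcal C_d)\ll n\ll d^3$ in Theorem 3.1(a). For the second, apply Theorem 3.2 with error $\epsilon/60$ and $\beta=180\lambda/\epsilon$. In both cases, thresholding at $1/2$ gives classification error at most four times the squared error. □

## 5. Discussion

We have shown that inner product relations are forced by sample efficiency across linear changes of representation. Below $d^3$ examples, deeper networks, nonlinear encoders and relations of higher arity cannot improve the limiting worst-case error of a one-layer Abstractor with linear heads and a general readout. The separation between a reusable abstract module and domain-specific heads also comes out of the proof, since Algorithm 2 produces one readout that serves every encoding and every dimension.

The results have limits. They concern rotation-invariant inputs and errors that are uniform over a family, so they do not exclude gains at a particular pair of dimensions $d$ and $D$. Linear features of individual objects are needed in general, as the order comparison shows. Without a smoothness assumption we have no useful bound on their number, or on the size of the readout.

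The main remaining question is computational. Algorithm 1 searches over a net, and we do not claim that gradient descent finds the heads from $O(d^2)$ examples. Theorem 3.1 does identify the targets for which this question needs to be asked: every family that can be learned from $o(d^3)$ examples is approximated by multi-head relations.
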